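\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,tikz}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On Quality-Aware Worker Training in Microtask Crowdsourcing: A Tangent-Line Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A requester who can afford neither large rewards nor frequent validation may still discourage poor work by following each rejected solution with unpaid training tasks. For workers with a positive, increasing, convex and differentiable cost, Gao, Chen and Liu proved that the highest quality is sustained in equilibrium once the number of training tasks reaches an explicit bound. Their proof invokes the optimality theory of Markov decision processes, solves for the long-term utilities, and estimates their difference. We give an elementary proof of the same theorem, with the same bound, that needs none of these steps. The actions of a worker form two plane curves, one for working and one for training. The bound places the training curve under a tangent of the working curve, and turning this tangent until it meets the training curve produces the equilibrium.
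\end{abstract}

\begin{IEEEkeywords}
Crowdsourcing, incentive mechanism, supporting line, symmetric Nash equilibrium.
\end{IEEEkeywords}

\section{Introduction}

Microtask crowdsourcing is attractive because each task is cheap. Checking a solution, however, can cost as much as producing it, and a worker who is seldom checked has little reason to be careful. Gao, Chen and Liu \cite{GCL} addressed this conflict with quality-aware worker training: after a rejection, a worker must complete $N$ unpaid tasks before he can be paid again. Their main result \cite[Theorem 1]{GCL} is an explicit bound on $N$ that guarantees an equilibrium in which all paid work has the highest quality. Since participation is taken as given in their model, the requester's cost can then be made arbitrarily small.

The proof in \cite{GCL} has three stages. First, a theorem on Markov decision processes (MDPs) \cite{Puterman} supplies an optimal action pair and its optimality equations, which are turned into a threshold condition on the difference of two long-term utilities. Next, a linear system is inverted to write this difference as a ratio. Finally, the ratio is bounded from below. Yet a worker has only two states. Can one see the equilibrium directly, and see what the bound on $N$ means?

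In this paper, we do both with one picture. We draw the actions available at the two states as two plane curves. Up to the factor $-1/c(0)$, where $c$ is the worker's cost function, the bound on $N$ is the height of a tangent line at a single point. The proof of the theorem then rests on three facts: a concave function lies under its tangents, an inequality between affine functions that holds at two points holds between them, and a continuous function on $[0,1]$ has a minimum. It uses no result from \cite{GCL} or from MDP theory, and it has no case distinctions.

Section II discusses earlier work, and Section III recalls the model. We set up the picture in Section IV and prove the theorem in Section V, where we also recover its consequences for time-variant actions and for the mechanism cost. Section VI concludes.

\section{Related Work}

Disciplining a worker through the threat of a worse future state is an old idea. In the model of Shapiro and Stiglitz \cite{SS} that state is unemployment, and in the crowdsourcing protocols of Zhang and van der Schaar \cite{ZS} it is a period of isolation. The training mechanism, Theorem 1 below and its consequence for the mechanism cost are due to Gao, Chen and Liu \cite{GCL}. Theirs is the only earlier proof of the theorem that we know.

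Our picture is also known. Mustafin et al.\ \cite[Section 3]{MPOP} represent the actions of a finite MDP as points and its policies as hyperplanes, read values off as heights, and identify an optimal policy with a hyperplane that has no action above it. As they note, this restates the linear programming formulation of an MDP. Proposition 1 is the sufficiency half of that criterion for two states, and we prove it from the definitions. The telescoping sum in Section V-A is the one behind potential-based reward shaping \cite{NHR}. Our contribution is to recognize the bound of \cite{GCL} as a condition on a tangent, and to construct the equilibrium from that tangent.

\section{The Model}

We recall the mechanism $\mathcal{M}_t$ of \cite{GCL}. Workers interact only at the working state, and we seek an equilibrium with quality $1$ there. It therefore suffices to describe what one worker faces when all the others work at quality $1$.

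\textbf{Worker Model.} In each time slot, a worker picks a quality $q\in[0,1]$, the probability that a solution of his is acceptable, and bears a cost $c(q)$ per task. The function $c$ is convex and differentiable, with $c'>0$ and $c(0)>0$. He remains in the system for another slot with a fixed probability $\delta\in(0,1)$.

\textbf{Working State.} With probability $1-\beta_w$, a solution is judged by a majority vote of three workers. Otherwise it is validated with probability $\alpha_w$, and is accepted by default if it is not validated. A validation errs with probability $\epsilon\in[0,1/2)$. The acceptance probability is
\begin{align}
P_w(q)&=(1-\beta_w)q+\beta_w(1-\alpha_w)+\beta_w\alpha_w[(1-2\epsilon)q+\epsilon]\nonumber\\
&=1-e-a(1-q), \label{Pw}
\end{align}
where
\[
e=\beta_w\alpha_w\epsilon,\qquad a=(1-\beta_w)+\beta_w\alpha_w(1-2\epsilon).
\]
We assume $a>0$, since otherwise no solution is ever examined and the bound of \cite{GCL} is undefined. Acceptance brings a reward $r\ge0$ and keeps the worker at the working state. Rejection brings nothing and sends him to training. His immediate utility is thus
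\[
u_w(q)=rP_w(q)-c(q).
\]

\textbf{Training State.} The worker solves $N\ge1$ unpaid tasks, which are evaluated with probability $\alpha_t$. He returns to work unless he is evaluated and one of his solutions is rejected. His return probability and immediate utility are
\[
P_t(q)=1-\alpha_t+\alpha_t[(1-2\epsilon)q+\epsilon]^N,\qquad u_t(q)=-Nc(q).
\]

\textbf{Equilibrium.} An action pair $(q_w,q_t)$ prescribes a quality for each state. Its long-term expected utilities $U^w=U^w(q_w,q_t)$ and $U^t=U^t(q_w,q_t)$, starting from work and from training, are defined by
\begin{align}
U^w&=u_w(q_w)+\delta\left[P_w(q_w)U^w+(1-P_w(q_w))U^t\right], \label{Uw}\\
U^t&=u_t(q_t)+\delta\left[P_t(q_t)U^w+(1-P_t(q_t))U^t\right]. \label{Ut}
\end{align}

\begin{definition}[Symmetric Nash Equilibrium]
We call $(1,\hat q_t)$ a symmetric Nash equilibrium of $\mathcal{M}_t$ when it maximizes both $U^w$ and $U^t$ over all $(q_w,q_t)\in[0,1]^2$.
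\end{definition}

This is \cite[Definition 2]{GCL} with $\hat q_w=1$.

\section{Action Pairs as Lines}

In this section, we express the equilibrium condition in the plane. Let $x_w(q)=1-\delta P_w(q)$ and $x_t(q)=-\delta P_t(q)$. The \emph{working curve} and the \emph{training curve} consist of the points
\[
A(q)=\big(x_w(q),u_w(q)\big)\quad\text{and}\quad B(q)=\big(x_t(q),u_t(q)\big),\qquad q\in[0,1],
\]
respectively; see Fig.~\ref{fig}. Since $P_w$ and $P_t$ are probabilities, every action pair satisfies
\begin{equation}
-\delta\le x_t(q_t)\le 0<1-\delta\le x_w(q_w). \label{order}
\end{equation}
We identify a non-vertical line with its affine function, and say that it \emph{covers} the points lying on or below it.

\begin{proposition}
If the line $L^*$ through $A(1)$ and $B(\hat q_t)$ covers both curves, then $(1,\hat q_t)$ is a symmetric Nash equilibrium.
\end{proposition}

\begin{IEEEproof}
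For any pair $(q_w,q_t)$, equations (\ref{Uw}) and (\ref{Ut}) say exactly that
\[
L(x)=(1-\delta)U^t+(U^w-U^t)x
\]
is the line through $A(q_w)$ and $B(q_t)$. Its heights at $0$ and $1-\delta$ are $(1-\delta)U^t$ and $(1-\delta)U^w$. By hypothesis, $L\le L^*$ at $x_t(q_t)$ and at $x_w(q_w)$. By (\ref{order}), the same holds at $0$ and $1-\delta$, which lie in between. Hence both utilities are largest for the pair $(1,\hat q_t)$, whose line is $L^*$.
\end{IEEEproof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.35,yscale=1.05]
\draw[->] (-3.5,-3.4)--(4.4,-3.4) node[right]{$x$};
\draw[gray,dotted] (-3,-3.4)--(-3,1);
\draw[gray,dotted] (0,-3.4)--(0,1);
\draw[gray,dotted] (0.9,-3.4)--(0.9,1);
\node[below] at (-3,-3.4) {$-\delta$};
\node[below] at (0,-3.4) {$0$};
\node[below] at (0.9,-3.4) {$1-\delta$};
\draw[gray] (-3,-1.7)--(3.8,-1.7) node[right,black]{$-Nc(0)$};
\draw[very thick,domain=0:2.6,smooth] plot ({1.2+\x},{0.3*\x-0.15*\x*\x});
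\draw[very thick,domain=0:1.9,smooth] plot ({-1-\x},{-1.7-0.1*\x-0.3*\x*\x});
\draw[dashed] (-3,-1.26)--(3.8,0.78) node[right]{$\ell$};
\draw (-3,-2.755)--(3.8,1.706) node[right]{$L^*$};
\fill (1.2,0) circle (1.6pt) node[below right]{$A(1)$};
\fill (3.8,-0.234) circle (1.6pt) node[right]{$A(0)$};
\fill (-1.926,-2.05) circle (1.6pt) node[below right]{$B(\hat q_t)$};
\node at (2.9,-0.9) {\small working curve};
\node at (-1.7,-3.0) {\small training curve};
\end{tikzpicture}
\caption{A schematic view of the proof. The tangent $\ell$ is turned about $A(1)$ until it meets the training curve.}
\label{fig}
\end{figure}

\section{Sustaining the Highest Quality by Worker Training}

By Proposition 1, we only need a line through $A(1)$ that covers both curves and meets the training curve. We now construct one.

\begin{theorem}[Gao, Chen and Liu]
In the model of Section III, suppose that
\begin{equation}
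N\ge\frac{1}{c(0)}\left[\frac{(1+\delta\beta_w\alpha_w\epsilon)\,c'(1)}{\delta(1-\beta_w)+\delta\beta_w\alpha_w(1-2\epsilon)}-\frac{\delta+1}{\delta}\,r+c(1)\right]. \label{bound}
\end{equation}
Then $(1,\hat q_t)$ is a symmetric Nash equilibrium of $\mathcal{M}_t$ for some $\hat q_t\in[0,1]$.
\end{theorem}

\begin{IEEEproof}
We first show that the tangent to the working curve at $A(1)$ covers both curves. This is the line $\ell$ through $A(1)$ with slope
\[
k=\frac{c'(1)-ra}{\delta a}.
\]
By (\ref{Pw}), we have $x_w(q)-x_w(1)=\delta a(1-q)\ge0$. So the working curve extends to the right of $A(1)$, and $\ell$ covers it because $u_w$ is concave:
\[
u_w(q)\le u_w(1)+(c'(1)-ra)(1-q)=\ell(x_w(q)).
\]
Next, we evaluate $\ell$ at two points:
\begin{align*}
\ell(-\delta)&=(1-e)r-c(1)-(1+\delta e)k\\
&=\frac{\delta+1}{\delta}\,r-c(1)-\frac{(1+\delta e)c'(1)}{\delta a}\ \ge\ -Nc(0),\\
\ell(x_w(0))&\ge u_w(0)\ \ge\ -c(0)\ \ge\ -Nc(0),
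\end{align*}
where the first inequality is precisely (\ref{bound}). Hence $\ell\ge-Nc(0)$ between these points, and in particular on $[-\delta,0]$. The training curve lies over this interval at heights $-Nc(q)\le-Nc(0)$, so $\ell$ covers it too.

We now turn $\ell$ about $A(1)$. Let $s(q)$ be the slope of the line through $B(q)$ and $A(1)$. By (\ref{order}), $B(q)$ is strictly to the left of $A(1)$. Thus $s$ is continuous, and a line through $A(1)$ covers $B(q)$ if and only if its slope is at most $s(q)$. Choose $\hat q_t$ to minimize $s$ on $[0,1]$. Then the line $L^*$ through $A(1)$ and $B(\hat q_t)$ covers the training curve. Since $\ell$ covers $B(\hat q_t)$, we also have $s(\hat q_t)\ge k$. Therefore $L^*\ge\ell$ to the right of $A(1)$, and $L^*$ covers the working curve. Proposition 1 completes the proof.
\end{IEEEproof}

To compare with \cite{GCL}, the slope $s(\hat q_t)$ is the utility difference computed there, and $k$ is the threshold of \cite[Proposition 3]{GCL}. The estimate \cite[(28)]{GCL} enlarges the denominator of a ratio, and so tacitly uses the sign condition $u_w(1)+Nc(0)\ge0$. Our proof needs no separate sign check. It also confirms that this condition holds under (\ref{bound}), because $x_w(1)$ lies between the two points at which we evaluated $\ell$.

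The theorem is now proved. The two subsections below recover the statements that accompany it in \cite{GCL}.

\subsection{Time-Variant Actions}

Definition 1 considers stationary deviations, a restriction that \cite{GCL} justifies with a further MDP theorem. At our equilibrium, the line $L^*(x)=b+mx$ rules out all other deviations as well. Consider any action rule, possibly random and history dependent, with departures accounted for by the weights $\delta^n$. Let $Z_n$ be the indicator of the working state in slot $n$, and let $(x_n,u_n)$ be the point representing the action taken. Then $\mathbb{E}x_n=\mathbb{E}Z_n-\delta\,\mathbb{E}Z_{n+1}$, so from either initial state
\[
\sum_{n\ge0}\delta^n\,\mathbb{E}u_n\le\sum_{n\ge0}\delta^n\,(b+m\,\mathbb{E}x_n)=\frac{b}{1-\delta}+mZ_0 .
\]
The right side does not depend on the rule. The pair $(1,\hat q_t)$ attains it, since both of its points lie on $L^*$.

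\subsection{Mechanism Cost}

Let $d\ge0$ be the cost of one validation. The requester's cost per task at the equilibrium $(1,\hat q_t)$ is defined in \cite{GCL} as
\[
C_{\mathcal{M}_t}=3r(1-\beta_w)+\beta_w\left[(1-\alpha_w\epsilon)r+\alpha_wd\right]+e\,\alpha_tNd\sum_{j\ge0}\left[1-P_t(\hat q_t)\right]^j .
\]

\begin{corollary}
In the model of Section III, fix $c$, $\delta$, $\epsilon$, $\beta_w$ and $d$, and let $\eta\in(0,1/2)$. There are positive $r,\alpha_w,\alpha_t$ and an integer $N\ge1$ for which $\mathcal{M}_t$ has a symmetric Nash equilibrium $(1,\hat q_t)$ with $C_{\mathcal{M}_t}\le\eta$. Moreover, a worker who starts at the working state and is still present in a given slot is then in training with probability at most $\eta$.
\end{corollary}

\begin{IEEEproof}
Choose $r>0$ and $\alpha_w\in(0,\eta]$ with $3r+\alpha_wd\le\eta/2$. Then $a>0$, and we can choose $N$ satisfying (\ref{bound}). As (\ref{bound}) does not involve $\alpha_t$, we may finally choose $\alpha_t\in(0,\eta]$ with $2\alpha_tNd\le\eta/2$. Theorem 1 gives the equilibrium. Since $1-P_t(\hat q_t)\le\alpha_t\le1/2$, the series is at most $2$, and
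\[
C_{\mathcal{M}_t}\le3r+\alpha_wd+2\alpha_tNd\le\eta .
\]
From either state, the next slot is spent in training with probability at most $\max\{e,\alpha_t\}\le\eta$.
\end{IEEEproof}

As in \cite{GCL}, this conclusion takes participation as given. When $r<c(1)$, the worker's equilibrium utility is negative, and the model offers him no option to quit.

\section{Conclusions}

We have reproved the equilibrium theorem for quality-aware worker training in its original model and with its original bound. The bound says that the tangent to the working curve at quality $1$ has height at least $-Nc(0)$ at $x=-\delta$. That tangent then covers every action, and turning it onto the training curve selects the equilibrium action for training. The proof of Theorem 1 uses nothing about $P_t$ except that it is continuous with values in $[0,1]$, so the same bound holds for every continuous rule for passing the training state.

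\begin{thebibliography}{9}

\bibitem{GCL}
Y.~Gao, Y.~Chen, and K.~J.~R.~Liu, ``On cost-effective incentive mechanisms in microtask crowdsourcing,'' arXiv:1305.6705, 2013.

\bibitem{Puterman}
M.~L.~Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{SS}
C.~Shapiro and J.~E.~Stiglitz, ``Equilibrium unemployment as a worker discipline device,'' \emph{American Economic Review}, vol.~74, no.~3, pp.~433--444, 1984.

\bibitem{ZS}
Y.~Zhang and M.~van der Schaar, ``Reputation-based incentive protocols in crowdsourcing applications,'' in \emph{Proc.\ IEEE INFOCOM}, 2012; arXiv:1108.2096.

\bibitem{MPOP}
A.~Mustafin, A.~Pakharev, A.~Olshevsky, and I.~Ch.~Paschalidis, ``MDP geometry, normalization and reward balancing solvers,'' in \emph{Proc.\ AISTATS}, 2025; arXiv:2407.06712.

\bibitem{NHR}
A.~Y.~Ng, D.~Harada, and S.~Russell, ``Policy invariance under reward transformations: Theory and application to reward shaping,'' in \emph{Proc.\ ICML}, 1999.

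\end{thebibliography}

\end{document}
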